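# ON THE COMPARISON OF POISSON AND WIENER RANDOM FIELDS FOR ESTIMATION IN AN ARBITRARY COMPACT METRIC SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on the unit cube, bounded away from zero and infinity, is observed through independent copies of a Poisson random field (as its intensity) or of a Wiener random field (as its drift). Let the function range over any subset of a Hölder ball of any positive exponent. It is proved that every parameter with values in a compact metric space has the same minimax confidence radius in the two models, up to constant factors in the radius and in the number of copies. The constants depend neither on the parameter nor on the metric. Sequential confidence bounds are transferred as well, with comparable mean sample size at each individual function. Without any smoothness, the fixed-sample comparison holds up to logarithmic factors.

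2020 *Mathematics Subject Classification*: 62B15, 62G05, 62L12, 62M09.

*Key words and phrases*: Poisson random field, Wiener random field, comparison of experiments, minimax rate, metric loss, sequential confidence bounds.

**Introduction.** Różański (1995) estimated $\int\lambda^2$ from copies of a Poisson random field with intensity $\lambda$, and observed that the same double stochastic integral serves when $\lambda$ is the drift of a Wiener random field. His purpose, following Koronacki and Wertz (1987) and Różański (1992), was to obtain sequential confidence bounds. This parallel suggests a general question. Can everything that is estimable in one of the two models be estimated equally well in the other?

The known general answer is asymptotic equivalence in Le Cam's sense, with the drift $2\sqrt\lambda$ in place of $\lambda$. On an interval it holds for functions bounded away from zero with Hölder exponent $s>1/2$ (Nussbaum (1996), Brown, Carter, Low and Zhang (2004)), and it fails for $s\le 1/2$ (Brown and Zhang (1998)). Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance and point to $p/2$ as the threshold in dimension $p$. Below the threshold, rates have been computed separately in each model and for each problem. Teh and Polyanskiy (2023) compared total variation distances between mixtures of scalar Poisson and normal laws.

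We show that, up to constants, there is no threshold when the error is measured by a metric. Let $\rho_P(n)$ and $\rho_W(n)$ be the minimax radii of 75% confidence balls for a parameter with values in a compact metric space, based on $n$ copies. For any class of functions with values in $[a,b]\subset(0,\infty)$ which satisfy a common Hölder condition of exponent $s\in(0,1]$, we prove (Theorems 2.1 and 3.1) that

$$\rho_P(Cn)\le 2\rho_W(n),\qquad \rho_W(Cn)\le(4p/s+5)\,\rho_P(n).$$

For $s<p/2$ the factor 2 is best possible and the triangle inequality cannot be dispensed with (Theorem 2.2), so the result cannot come from a transformation of the data. For measurable functions with values in $[a,b]$ the comparison holds with logarithmic factors. We do not know whether these are needed. Theorem 4.1 treats sequential bounds over Hölder classes.

Section 2 approximates the joint law of two posterior draws in the Wiener model by an extrapolation of Richardson's type. Section 3 repeatedly shortens a list of candidates. Interpolation between Poisson and Gaussian models is familiar from spin glasses (Guerra and Toninelli (2004)), and a related replacement argument gives channel universality (Deshpande, Abbe and Montanari (2017)). Turning a small probability of success into a list goes back to Ahlswede and Dueck (1976); reverse hypercontractivity was used for related purposes by Liu, van Handel and Verdú (2020). Selection by tests is due to Le Cam (1973) and Birgé (1983). Our estimators come from the minimax theorem and are not explicit.

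## 1. Confidence bounds and local models

Let $I=[0,1]^p$, with the maximum norm. Fix $0<a<b$, $K>0$ and $0<s\le1$. Let $\mathcal B$ be the set of measurable functions $\lambda:I\to[a,b]$, and let $\mathcal H$ consist of those which also satisfy $|\lambda(x)-\lambda(y)|\le K|x-y|^s$.

DEFINITION 1.1. In the *model $P_t$* we observe a Poisson random measure on $I$ with intensity $t\lambda$. In the *model $W_t$* we observe $X(dx)=t\lambda(x)\,dx+\sqrt t\,W(dx)$, where $W$ is a Wiener measure. We call $t>0$ the *length* of the observation.

The sum of $n$ independent copies of either field is sufficient and is an observation of length $n$. Conversely, an observation can be split by randomization into independent shorter ones. All procedures below may be randomized.

DEFINITION 1.2. Let $F\subset\mathcal B$, let $(M,d)$ be a compact metric space, and let $\theta:F\to M$ be any map. An $M$-valued estimator $S$ has *radius $r$ and error $\beta$* if
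$$\Pr\nolimits_\lambda\big(d(S,\theta(\lambda))>r\big)\le\beta\quad\text{for all }\lambda\in F.$$
The infimum of the radii attainable with error $\beta$ is denoted by $\rho_P(t,\beta)$ in $P_t$ and by $\rho_W(t,\beta)$ in $W_t$. We omit $\beta$ when it equals $1/4$.

Throughout, $0<\beta\le1/4$. The letter $C$ denotes constants depending only on $a,b,K,s,p,\beta$, and never on $F$, $M$, $d$, $\theta$ or $n$.

Replacing $M$ by a finite $\delta$-net, and $\theta$ by its projection on the net, changes these radii by at most $2\delta$. Hence in the proofs of Sections 2 and 3 we assume that $M$ is finite.

LEMMA 1.1. *Consider a dominated model and a finite set of actions, some of which are declared correct for each value of the unknown function. If for every finitely supported prior some rule is correct with average probability at least $\sigma$, then some rule is correct with probability at least $\sigma$ for every value of the function.*

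Proof. The randomized rules form a convex weak\* compact set, on which the probabilities of success are continuous and affine. For finitely many functions the assertion is the minimax theorem. The general case follows from the finite intersection property. ∎

DEFINITION 1.3. Let $\mu$ be a finite measure on $I$, and let the unknown function $g$ range over a set of measurable functions with $0\le g\le\varepsilon$. For $0<z\le1$, *channel $z$* of length $t$ is a Poisson random measure with mean measure $tz^{-2}(1+zg)\mu$. *Channel* $0$ of length $t$ is a Gaussian random measure with independent increments, mean measure $tg\mu$ and variance measure $t\mu$.

We shall use two relations.

(A) Channel $z>0$ of length $t$ is obtained from channel 1 of length $t/z$ by adding an independent Poisson measure with mean $t(z^{-2}-z^{-1})\mu$.

(B) Let $\lambda_0\in\mathcal B$ be known, $\mu=\lambda_0\,dx$ and $\lambda=(1+g)\lambda_0$. Then channel 1 of length $t$ is $P_t$. Channel 0 of length $t$ amounts to observing $\lambda$ in white noise of variance $\lambda_0/t$. Thus, by rescaling and adding noise, it can be produced from $W_{t/a}$, and $W_{t/b}$ can be produced from it.

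Fix a prior with weights $\pi_i>0$ on $g_1,\dots,g_\nu$. For $w\in(0,\infty)^\nu$ write $|w|=\sum w_i$, and let $wg(x)$ be the vector $(w_ig_i(x))$. We consider smooth functions $\Phi$ on $(0,\infty)^\nu$ which are positively homogeneous of degree one and for which $\Phi$, $w_i\partial_i\Phi$ and $w_iw_j\partial_{ij}\Phi$ are $O(|w|)$. Put

$$A_z\Phi(w)=\frac1{z^2}\int_I\big[\Phi(w+z\,wg(x))-\Phi(w)-z\,\Phi'(w)(wg(x))\big]\,\mu(dx),\qquad z>0,$$
$$A_0\Phi(w)=\frac12\int_I\Phi''(w)\big(wg(x),wg(x)\big)\,\mu(dx).$$

LEMMA 1.2. *Let channels $z_0,\dots,z_k$ of lengths $t_0,\dots,t_k$ be observed independently given $g$. Let $\hat\pi$ be the posterior and $V(t_0,\dots,t_k)=E\Phi(\hat\pi)$. Then $V$ is continuously differentiable and $\partial V/\partial t_j=E\,A_{z_j}\Phi(\hat\pi)$.*

Proof. The likelihood ratios of $g$ against $0$ are
$$L^z_t(g)=e^{-(t/z)\int g\,d\mu}\prod_l(1+zg(x_l)),\qquad L^0_t(g)=e^{\int g\,dX-(t/2)\int g^2d\mu},$$
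where $x_l$ are the observed points. Put $w_i=\pi_i\prod_jL^{z_j}_{t_j}(g_i)$. The data have density $|w|$ with respect to their law under $g=0$, and $\hat\pi=w/|w|$. By homogeneity, $V=E_0\Phi(w)$.

Under $g=0$, with the other channels fixed, $w$ is a square integrable martingale in $t_j$ and a Markov process with generator $A_{z_j}$. Itô's formula gives $\partial V/\partial t_j=E_0A_{z_j}\Phi(w)$. This is continuous in the lengths, because $A_{z_j}\Phi$ is continuous and $O(|w|)$. Homogeneity of $A_{z_j}\Phi$ completes the proof. ∎

Smoothness enters only through the next lemma. Put
$$\gamma=\frac{s}{2p+2s},\qquad \varepsilon_n=\frac{3(1+K)}a\,n^{-\gamma},\qquad k_0=\Big\lceil\frac{2p}s\Big\rceil .$$
Then
$$n\,\varepsilon_n^{k_0+2}\le\varepsilon_1^{k_0+2}\qquad\text{for } n\ge1.\tag{1}$$

LEMMA 1.3. *From an observation of length $Cn$ in either model one can construct $\lambda_0\in\mathcal B$, with finitely many possible values, such that for every $\lambda\in\mathcal H$,*
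$$\Pr\nolimits_\lambda\big(\lambda_0\le\lambda\le(1+\varepsilon_n)\lambda_0\big)\ge1-\beta/2 .$$

Proof. Divide $I$ into $m^p$ equal cubes, where $m=\lceil n^{1/(2p+2s)}\rceil$. Let $\hat\lambda$ be the histogram from an observation of length $t$. Each of its values has variance at most $(1+b)m^p/t$. By Chebyshev's inequality, all of them are within $n^{-\gamma}$ of their means, except with probability $(1+b)4^pn/t$. In that case $|\hat\lambda-\lambda|\le\delta:=(1+K)n^{-\gamma}$.

Let $\lambda_0(x)$ be the largest number $a+j\delta\le b$, $j=0,1,\dots$, not exceeding $\max(a,\hat\lambda(x)-\delta)$. On the above event, $\lambda_0\le\lambda\le\lambda_0+3\delta$. ∎

## 2. From the Wiener field to the Poisson field

LEMMA 2.1. *Suppose that channel $0$ of length $t$ admits an estimator of $\theta(g)$ with radius $r$ and error $1/4$. Then for all positive integers $k,\ell$, channel $1$ of length $3k^2\ell t$ admits an estimator with radius $2r$ and error*
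$$2e^{-\ell/8}+\ell t\,\mu(I)\,\varepsilon^2\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^k.\tag{2}$$

Proof. By Lemma 1.1 we may fix a finitely supported prior. Let $\Delta_{ij}=1$ if $d(\theta(g_i),\theta(g_j))>2r$, and $\Delta_{ij}=0$ otherwise. Put
$$\Delta(v,v')=\sum\Delta_{ij}v_iv'_j,\qquad \Phi(w)=\Delta(w,w)/|w|.$$
Then $E\Phi(\hat\pi)$ is the probability that a draw from the posterior misses the true value of $\theta$ by more than $2r$.

Let $|w|=1$, $\bar g(x)=\sum w_ig_i(x)$ and $v_x=wg(x)-\bar g(x)w$. Since $w+z\,wg(x)=(1+z\bar g(x))w+zv_x$ and the coordinates of $v_x$ sum to zero,
$$\Phi(w+z\,wg(x))=(1+z\bar g(x))\Delta(w,w)+2z\Delta(w,v_x)+\frac{z^2\Delta(v_x,v_x)}{1+z\bar g(x)} .$$
The first two terms are affine in $z$. Therefore
$$A_z\Phi(w)=\int_I\frac{\Delta(v_x,v_x)}{1+z\bar g(x)}\,\mu(dx),\qquad 0\le z\le1,\tag{3}$$
where $0\le\bar g\le\varepsilon$ and $|\Delta(v_x,v_x)|\le\varepsilon^2$.

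We now extrapolate (3) to $z=0$. Take $z_j=(j/k)^2$ for $j=1,\dots,k$. Expansion in partial fractions gives
$$\prod_{j=1}^k\frac{z_ju}{1+z_ju}=1-\sum_{j=1}^k\frac{c_j}{1+z_ju},\qquad c_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}.$$
In particular $|c_j|\le2$. For $0\le u\le\varepsilon$ the product on the left lies between $0$ and $(\varepsilon/(1+\varepsilon))^k$. Hence, for $|w|=1$,
$$\Big|\sum_jc_jA_{z_j}\Phi(w)-A_0\Phi(w)\Big|\le\mu(I)\,\varepsilon^2\Big(\frac\varepsilon{1+\varepsilon}\Big)^k.\tag{4}$$

Put $T=\ell t$ and consider two experiments.

* $\mathcal E^+$ consists of the channels $z_j$ with $j$ odd, of lengths $Tc_j$.
* $\mathcal E^-$ consists of channel 0, of length $T$, and the channels $z_j$ with $j$ even, of lengths $T|c_j|$.

Join the two vectors of lengths by a segment. By Lemma 1.2, the derivative of $V$ along it is $T$ times the mean of the difference in (4). So the values of $E\Phi(\hat\pi)$ in $\mathcal E^+$ and in $\mathcal E^-$ differ by at most the second term of (2).

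In $\mathcal E^-$, split channel 0 into $\ell$ parts and apply the given estimator to each. By Hoeffding's inequality, more than half of the estimates are within $r$ of the true value, except with probability $e^{-\ell/8}$. The same holds for a posterior draw, since it has the same joint law with the data as the true value. Two majorities have a common member. Thus $E\Phi(\hat\pi)\le2e^{-\ell/8}$ in $\mathcal E^-$, and a posterior draw in $\mathcal E^+$ has average error at most (2).

Finally, by (A), $\mathcal E^+$ can be produced from channel 1 of length
$$\sum_{j\text{ odd}}\frac{Tc_j}{z_j}\le2Tk^2\sum_{j\text{ odd}}j^{-2}\le3k^2T.\qquad∎$$

THEOREM 2.1. *Let $M$ be a compact metric space and $\theta:F\to M$ any map.*

(i) *If $F\subset\mathcal H$, then $\rho_P(Cn,\beta)\le2\rho_W(n)$ for $n\ge1$.*

(ii) *If $F\subset\mathcal B$, then $\rho_P(Cn\log^2n,\beta)\le2\rho_W(n)$ for $n\ge2$.*

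Proof. Take $r>\rho_W(n)$, and choose $\ell$ with $2e^{-\ell/8}\le\beta/4$.

(i) Construct $\lambda_0$ by Lemma 1.3 from one part of the observation. For each possible value of $\lambda_0$, consider the functions $\lambda=(1+g)\lambda_0$ in $F$ with $0\le g\le\varepsilon_n$. By (B), Lemma 2.1 applies to this subclass with $t=bn$ and $\mu(I)\le b$. For $k=k_0+k_1$, the second term of (2) is, by (1), at most
$$\ell b^2\varepsilon_1^{k_0+2}\big(\varepsilon_1/(1+\varepsilon_1)\big)^{k_1}.$$
This is below $\beta/4$ for a suitable constant $k_1$. Apply the resulting estimator to an independent part of the observation. The total length is $Cn$, the radius is $2r$, and the error is at most $\beta$.

(ii) Use (B) and Lemma 2.1 with $\lambda_0\equiv a$, $\varepsilon=b/a$, $t=bn$ and $k=\lceil C\log n\rceil$. ∎

THEOREM 2.2. *Let $s<p/2$. There is $\delta>0$ such that for every large $n$ one can find $F\subset\mathcal H$, a finite metric space $M$ and $\theta:F\to M$ with $\rho_W(n)\le1$ and $\rho_P(n^{1+\delta})=2$.*

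Proof. We use bumps on cells smaller than $1/n$, in the spirit of Brown and Zhang (1998). Choose $1/p<\omega<1/(2s)$ and $0<\delta<(\omega p-1)/2$. Put $m=\lceil n^\omega\rceil$, $D=m^p$, $A=Km^{-s}$ and $c=(a+b)/2$. Divide $I$ into $D$ equal cubes. Let $\psi_i$ equal $m$ times the distance to the boundary of the $i$th cube inside that cube, and zero outside it. For large $n$ the functions
$$\lambda_\xi=c+A\sum_i\xi_i\psi_i,\qquad\xi\in\{-1,1\}^D,$$
belong to $\mathcal H$. They form the class $F$.

In $W_n$, let $y_i$ be the sign of the mass of the $i$th cube minus $nc/D$. The products $\xi_iy_i$ are independent, with a common mean of order $A\sqrt{n/D}$. Let $2h$ be the mean of $\langle\xi,y\rangle$. Then $h$ is of order $A\sqrt{nD}$, so $h/\sqrt D\to\infty$. By Chebyshev's inequality, $\langle\xi,y\rangle\ge h$ with probability tending to one.

In $P_t$ with $t=n^{1+\delta}$, give $\xi$ the uniform prior. The signs are independent under the posterior. If the $i$th cube contains $N_i$ points, the log-likelihood ratio for $\xi_i$, and hence its posterior mean, is at most $CA(N_i+t/D)$ in absolute value. The sum of these bounds has expectation at most $CAt=o(h)$. For any sign vector $y$ computed from the data, the posterior variance of $\langle\xi,y\rangle$ is at most $D=o(h^2)$. Thus the probability that $\langle\xi,y\rangle\ge h$ tends to zero.

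Take $M=\{-1,1\}^D\times\{0,1\}$ and $\theta(\lambda_\xi)=(\xi,0)$. Let the distance between $(\xi,0)$ and $(y,1)$ be 1 if $\langle\xi,y\rangle\ge h$, and let all other distances between distinct points be 2. This is a metric, and the assertion follows because $h\le D$. ∎

Remark 2.1. If the distance 2 in this example is replaced by an arbitrarily large number, only the triangle inequality is lost. So for $s<p/2$ Theorem 2.1 fails for general loss functions, whatever the constants. The example also shows that no randomization of $P_{n^{1+\delta}}$ approximates $W_n$ in total variation uniformly over $\mathcal H$.

## 3. From the Poisson field to the Wiener field

The extrapolation of Section 2 cannot be reversed, since (A) has no counterpart for channel 0. We first transfer a small probability of success.

LEMMA 3.1. *Consider a problem with at most $Q$ actions, and let $q\ge2$. Suppose that in channel $1$ of length $t$ some rule is correct with probability at least $3/4$ for every $g$. Then in channel $0$ of length $(1+\varepsilon)^qt$ some rule is correct with probability at least $\frac34Q^{-1/q}$ for every $g$.*

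Proof. Fix a finitely supported prior. Let $B_u$ be the set of indices $i$ for which the action $u$ is correct, and discard the actions with $B_u$ empty. Put
$$y_u=\sum_{i\in B_u}w_i,\qquad\Phi(w)=\Big(\sum_uy_u^q\Big)^{1/q}.$$
Fix $w$ and $x$. Let $s_u\in[0,\varepsilon]$ be the average of $g_i(x)$ over $B_u$ with weights $w_i$. The function
$$f(\tau)=\Phi(w+\tau\,wg(x))=\Big(\sum_uy_u^q(1+\tau s_u)^q\Big)^{1/q},\qquad0\le\tau\le1,$$
satisfies
$$f''(\tau)=(q-1)f(\tau)^{1-q}\min_c\sum_uy_u^q(1+\tau s_u)^q\Big(\frac{s_u}{1+\tau s_u}-c\Big)^2 .$$
We have $f(\tau)\ge f(0)$, and the map $v\mapsto v/(1+\tau v)$ is 1-Lipschitz on $[0,\infty)$. Hence $f''(\tau)\le(1+\varepsilon)^qf''(0)$, and Taylor's formula gives
$$A_1\Phi\le(1+\varepsilon)^qA_0\Phi .$$

By Lemma 1.2, $E\Phi(\hat\pi)$ does not decrease when channel 1 of length $t$ is gradually replaced by channel 0 of length $(1+\varepsilon)^qt$. Now
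$$\max_uy_u\le\Phi(w)\le Q^{1/q}\max_uy_u,$$
and the mean of $\max_uy_u$ at $w=\hat\pi$ is the probability of success of the Bayes rule. It remains to apply Lemma 1.1. ∎

We need the following case of the reverse hypercontractive inequality of Borell (1982). If $(Z_i,Z_i')$ are independent pairs of jointly normal standard variables with correlation $1/2$, and $\varphi,\psi$ are measurable with values in $[0,1]$, then
$$E\,\varphi(Z')\psi(Z)\ge\big(E\sqrt{\varphi(Z')}\,\big)^2\big(E\sqrt{\psi(Z)}\,\big)^2\ge\big(E\varphi(Z')\big)^2\big(E\psi(Z)\big)^2.\tag{5}$$
The inequality extends from finite to infinite sequences by martingale convergence.

LEMMA 3.2. *Suppose that channel $1$ of length $t$ admits an estimator $S$ of $\theta(g)$ with radius $r$ and error $1/4$. Put $J=t\mu(I)\varepsilon^2$. Then for every $q\ge4$ and every integer $k\ge0$, channel $0$ of length*
$$C\big(1+k+(2/q)^kJ\big)(1+\varepsilon)^q\,t$$
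*admits an estimator with radius $(2k+3)r$ and error $\beta$.*

Proof. Put $\eta=\beta/(2k+2)\le1/8$, $T=(1+\varepsilon)^qt$ and $r_j=(2j+1)r$. Define
$$Q_0=e^J/\eta^2,\qquad Q_{j+1}=Q_j^{2/q}/\eta^2 .$$
By induction,
$$\log Q_j\le(2/q)^jJ+4\log(1/\eta).\tag{6}$$
We construct sets $U_j\subset M$, $j=0,\dots,k$, with at most $Q_j$ elements. Call $U_j$ *good* if it has an element within $r_j$ of $\theta(g)$.

*The first list.* Simulate channel 1 of length $t$ with the zero function, and apply $S$. The likelihood ratio of $g$ against $0$ has second moment $\exp(t\int g^2d\mu)\le e^J$. By the Cauchy–Schwarz inequality, the result is within $r$ of $\theta(g)$ with probability at least $\frac9{16}e^{-J}$. Let $U_0$ consist of $\lfloor Q_0\rfloor$ independent results. It is good except with probability $\eta$. No observation has been used so far.

*Shortening a list.* Fix $U_j$ and consider the functions $g$ for which it is good. Call $u\in U_j$ correct if $d(u,\theta(g))\le r_{j+1}$. When $d(S,\theta(g))\le r$, the element of $U_j$ nearest to $S$ is within $r_j+r$ of $S$, and so is correct. Lemma 3.1 therefore gives a rule for channel 0 of length $T$ which is correct with probability at least $\sigma=\frac34Q_j^{-1/q}$.

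Take a new observation $X$ from channel 0 of length $4T$. Put $X'=X/4+Y$, where $Y$ is an independent centred Gaussian measure with variance $\frac34T\mu$. Then $X'$ has the law of channel 0 of length $T$. In any orthonormal basis of $L_2(\mu)$, the standardized coordinates of $X$ and $X'$ have correlation $1/2$.

Let $\chi(X)$ be the conditional probability, given $X$, that the rule applied to $X'$ is correct. Let $B=\{\chi(X)<\eta\sigma^2\}$. By (5),
$$\eta\sigma^2\Pr(B)\ge E\,\chi(X)1_B\ge\sigma^2\Pr(B)^2,$$
so $\Pr(B)\le\eta$.

Apply the rule $\lfloor Q_{j+1}\rfloor$ times, with the same $X$ and independent $Y$'s and randomizations. Let $U_{j+1}$ be the set of results. Since $\lfloor Q_{j+1}\rfloor\eta\sigma^2\ge1/(2\eta)\ge\log(1/\eta)$, the set $U_{j+1}$ is good except with probability $2\eta$.

*The final choice.* For $u\in U_k$, consider testing $d(u,\theta(g))\le r_k$ against $d(u,\theta(g))>r_k+2r$. In channel 1, the test which accepts when $d(u,S)\le r_k+r$ is correct with probability at least $3/4$. By Lemma 3.1 with two actions, some test in channel 0 of length $T$ is correct with probability at least $\frac34\,2^{-1/4}>\frac58$.

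Take $\ell=\lceil32\log(Q_k/\eta)\rceil$ new observations of length $T$, and decide each of these problems by majority. By Hoeffding's inequality, none of the decisions is wrong, except with probability $Q_ke^{-\ell/32}\le\eta$. In that case, if $U_k$ is good, some element is accepted, and every accepted element is within $r_k+2r=(2k+3)r$ of $\theta(g)$. We output an accepted element, or any element if there is none.

The total error is at most $(2k+2)\eta=\beta$. The total length is $(4k+\ell)T$, which has the stated bound by (6). ∎

THEOREM 3.1. *Let $M$ be a compact metric space and $\theta:F\to M$ any map.*

(i) *If $F\subset\mathcal H$, then $\rho_W(Cn,\beta)\le(4p/s+5)\rho_P(n)$ for $n\ge1$.*

(ii) *If $F\subset\mathcal B$, then for $n\ge2$,*
$$\rho_W(Cn\log n,\beta)\le(2\log_2n+5)\,\rho_P(n),\qquad\rho_W(Cn^2,\beta)\le3\rho_P(n).$$

Proof. (i) Localize by Lemma 1.3, as in the proof of Theorem 2.1. Apply Lemma 3.2, with $\beta/2$ in place of $\beta$, to $t=n$, $\varepsilon=\varepsilon_n$, $q=4+1/\varepsilon_n$ and $k=k_0$. Then $(1+\varepsilon_n)^q\le e(1+\varepsilon_1)^4$, and by (1),
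$$(2/q)^{k_0}J\le2^{k_0}b\,n\,\varepsilon_n^{k_0+2}\le C .$$
So channel 0 of length $Cn$ is enough, and by (B) it can be produced from $W_{Cn/a}$. Finally, $2k_0+3\le4p/s+5$.

(ii) Use (B) and Lemma 3.2 with $\lambda_0\equiv a$, $\varepsilon=b/a$, $t=n$ and $q=4$. Take $k=\lceil\log_2n\rceil$ for the first inequality and $k=0$ for the second. ∎

The radii are nonincreasing in the length, so Theorems 2.1 and 3.1 give the following.

COROLLARY 3.1. *Let $M$ be a compact metric space and $\theta:F\to M$.*

(i) *Let $F\subset\mathcal H$, and let $\psi$ be positive and nonincreasing with $\inf_n\psi(2n)/\psi(n)>0$. Then $\rho_P(n)\asymp\psi(n)$ if and only if $\rho_W(n)\asymp\psi(n)$.*

(ii) *Let $F\subset\mathcal B$ and $c\ge0$. Then $\rho_P(n)=n^{-c+o(1)}$ if and only if $\rho_W(n)=n^{-c+o(1)}$.*

Remark 3.1. The parameter may be $\int\lambda^2$ or any other bounded functional. It may also be a nonempty level set of a continuous $\lambda$ with the Hausdorff distance, the normalized intensity with a Wasserstein distance, or $\lambda\in\mathcal H$ itself with the uniform distance. The class $F$ may carry arbitrary shape or sparsity constraints and may depend on $n$ in the two theorems.

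Remark 3.2. The lower bound $a>0$ is essential in Theorem 3.1. The constant intensities $0$ and $2/n$ can be distinguished in $P_n$ with error below $1/4$, while the Wiener model needs a length of order $n^2$. Theorem 2.1 remains true for $a=0$, because one can add to the data an independent Poisson field of constant intensity.

## 4. Sequential confidence bounds

We now observe independent copies of one of the fields, one at a time.

DEFINITION 4.1. A *sequential confidence bound of radius $r$ and error $\beta$* is a stopping time $\tau\ge1$ together with an $M$-valued estimator $S$, based on the first $\tau$ copies, such that
$$\Pr\nolimits_\lambda\big(\tau<\infty,\ d(S,\theta(\lambda))>r\big)\le\beta\quad\text{for all }\lambda\in F.$$

The value of such a bound is that it may stop early for favourable $\lambda$. To preserve this we need an auxiliary lemma. It follows from the Fock space structure common to the two fields (see Last and Penrose (2017), Chapter 18, for the Poisson case). It replaces multiple stochastic integrals in one field by those in the other, as Różański (1995) did for double integrals.

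LEMMA 4.1. *Let $\varphi$ be a statistic with values in $[0,1]$ in $W_t$ (respectively $P_t$). Then there is a statistic $T$ in $P_{bt}$ (respectively $W_{t/a}$) such that $E_\lambda T=E_\lambda\varphi$ and $E_\lambda T^2\le E_\lambda\varphi^2$ for all $\lambda\in\mathcal B$.*

Proof. For bounded measurable $h$ put
$$e_h=\exp\Big(\frac1t\int h\,dX-\frac1{2t}\int h^2\Big)\ \text{ in }W_t,\qquad e_h=\prod_l\Big(1+\frac{h(x_l)}t\Big)\ \text{ in }P_t.$$
In both models
$$E_\lambda e_h=e^{\int h\lambda},\qquad E_\lambda e_he_{h'}=e^{\int(h+h')\lambda}\,e^{\int hh'v},$$
where $v=1/t$ in $W_t$ and $v=\lambda/t$ in $P_t$. In each of the two passages named in the lemma, $v$ is replaced by some $v'\le v$. The kernel
$$e^{\int hh'v}-e^{\int hh'v'}=e^{\int hh'v'}\big(e^{\int hh'(v-v')}-1\big)$$
is positive semidefinite by Schur's product theorem. So replacing each $e_h$ in a finite linear combination by its counterpart preserves the mean and does not increase the second moment.

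By the uniqueness theorem for Laplace functionals, such combinations are dense in $L_4$ under $\lambda\equiv a$. Choose combinations $\varphi_j$ within $2^{-j}$ of $\varphi$ in that norm. All likelihood ratios against $\lambda\equiv a$ are square integrable, so $\varphi_j\to\varphi$ geometrically fast in $L_2$ under every $\lambda\in\mathcal B$. The counterparts of the $\varphi_j$ then converge almost surely and in $L_2$ under every $\lambda\in\mathcal B$. Their limit is $T$. ∎

THEOREM 4.1. *Let $F\subset\mathcal H$, let $M$ be a compact metric space and $\theta:F\to M$. Let $(\tau,S)$ be a sequential confidence bound of radius $r$ and error $1/8$ for one of the two fields. Put $\kappa=2$ if this is the Wiener field, and $\kappa=4p/s+5$ if it is the Poisson field. Then for every $r'>\kappa r$ there is a sequential confidence bound $(\tau',S')$ of radius $r'$ and error $\beta$ for the other field such that*
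$$E_\lambda\tau'\le C\,E_\lambda\tau\qquad\text{for every }\lambda\in F .$$

Proof. Put $\alpha_j(\lambda)=\Pr_\lambda(\tau\le2^j)$ for $j\ge-1$, and $F_j=\{\lambda\in F:\alpha_j(\lambda)\ge7/8\}$. On $F_j$, the given procedure, interrupted after $2^j$ copies, has radius $r$ and error $1/4$. By Theorem 2.1(i) or 3.1(i), there is an estimator $S_j$, based on $C2^j$ copies of the other field, with radius $r'$ and error $\beta/2$ on $F_j$. It remains to find from the data an index $j$, not too large, with $\lambda\in F_j$.

Apply Lemma 4.1 to the conditional probability of $\{2^{j-1}<\tau\le2^j\}$ given the sum of the first $2^j$ copies. This gives a statistic $T_j$, based on $C2^j$ copies of the other field, with
$$E_\lambda T_j=\alpha_j-\alpha_{j-1},\qquad \operatorname{Var}_\lambda T_j\le\alpha_j-\alpha_{j-1}.$$
Let $R=\lceil4096/\beta\rceil$. For $\ell\ge1$ and $j\ge0$, let $\bar T_{\ell,j}$ be the average of $R\ell^2$ realizations of $T_j$, all computed from disjoint sets of copies. Put $V_{\ell,j}=\sum_{i\le j}\bar T_{\ell,i}$. Call $\ell$ *accurate* if $|V_{\ell,j}-\alpha_j|\le1/32$ for all $j$. These events are independent. Since $\sum_j\operatorname{Var}_\lambda T_j\le1$, Kolmogorov's inequality shows that $\ell$ is inaccurate with probability at most $\beta/(4\ell^2)$.

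At stage $i=1,2,\dots$ compute $\bar T_{\ell,i-\ell}$ for $\ell=1,\dots,i$. This takes at most $C2^i$ copies, because $\sum\ell^22^{-\ell}<\infty$. At the first stage $i^*$ at which some $V_{\ell,j}$ is at least $29/32$, take the least such $j$, compute $S_j$ from new copies, and stop. Then $\tau'\le C2^{i^*}$.

Except with probability $\beta/2$, all $\ell$ are accurate, and then the chosen $j$ satisfies $\lambda\in F_j$. So the error is at most $\beta$.

Suppose that $E_\lambda\tau<\infty$, and let $j^*$ be the least integer with $2^{j^*}\ge16E_\lambda\tau$. By Markov's inequality, $\alpha_{j^*}\ge15/16$. Hence $i^*\le j^*+\ell$ whenever $\ell$ is accurate. By independence, $\Pr_\lambda(i^*>j^*+\ell)\le4^{-\ell}$. It follows that $E_\lambda2^{i^*}\le5\cdot2^{j^*}\le160\,E_\lambda\tau$. ∎

Remark 4.1. With $\theta(\lambda)=\lambda$ and the $L_2$-distance, Theorem 4.1 concerns fixed-radius bounds on the integrated squared error, the problem that motivated Różański (1995). For these bounds over a subset of $\mathcal H$, and equally for any other compact metric, it is enough up to constants to design the stopping rule for one of the two fields.
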